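# A short proof of Levitin–Polyak well-posedness for quasiconvex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the theorem of Lalitha and Chatterjee on Levitin–Polyak (LP) well-posedness of quasiconvex vector optimization problems. The setting is finite dimensional, the ordering cone is closed, convex and pointed with nonempty interior, and an efficient solution is assumed to exist. The feasible set is closed and convex, and the objective function is cone lower semicontinuous and cone quasiconvex on the whole space. The theorem states that the problem is LP well-posed if the set of minimal values is closed and majorized and the feasible sublevel sets are bounded. We pass to the limit in the objective values first and then truncate the minimizing sequence radially, so that one limit point yields both convergence and efficiency. For a continuous objective function, the same argument shows that LP well-posedness is equivalent to compactness of the efficient set, without the majorization and level-boundedness assumptions.

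**Keywords** Levitin–Polyak well-posedness · Quasiconvexity · Efficiency · Radial truncation

**Mathematics Subject Classification** 49K40 · 90C26 · 90C29

## 1 Introduction

Well-posedness expresses the requirement that points which almost solve an optimization problem lie close to its solutions. Tykhonov [13] formulated this for feasible minimizing sequences. Levitin and Polyak [8] also admitted sequences that only approach the feasible set, such as those produced by penalty methods. The scalar theory is presented in [3,10].

For vector problems, Miglierina and Molho [11] showed that convex problems with compact efficient frontiers are well-posed in a sense based on minimizing sequences of sets. Tykhonov-type results for quasiconvex problems were obtained by Miglierina, Molho and Rocca [12] and by Crespi, Guerraggio and Rocca [2]. Huang and Yang [5,6] studied LP well-posedness with respect to weakly efficient solutions.

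Lalitha and Chatterjee [7] introduced the notion considered here, which refers to efficient solutions. Their main result [7, Theorem 4.1] gives sufficient conditions for a quasiconvex problem to be LP well-posed, and leads to a characterization by compactness of the efficient set [7, Theorem 4.3]. Their proof, the only one known to us, has two separate parts. A recession-direction argument first bounds the sublevel sets over small enlargements of the feasible set, which produces a cluster point of the minimizing sequence. A second argument then bounds the objective values and separates two translated conical sets to show that this point is efficient.

In this paper we reverse the order. We first make the values converge to a minimal value $y=f(a)$, and then truncate the sequence to a large ball about $a$. Any cluster point $u$ of the truncated sequence is feasible and satisfies $f(u)\le y$. This one inequality shows both that $u$ is efficient and that the truncation was eventually inactive along the subsequence. No recession directions, bounds on enlarged sublevel sets or separation argument are needed.

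Moving a distant point along a segment to a fixed sphere is a classical device in scalar convex and quasiconvex minimization; see [3,10]. A related scalar principle is the stability of nonempty bounded solution sets in quasiconvex parametric programming; see [1] and the statement in [4, Lemma 6.1]. The idea that a compact efficient frontier and (generalized) convexity should give well-posedness goes back to [11,12]. Our contribution is to apply the classical device at the limiting minimal value, where it replaces both parts of the proof in [7] and removes two hypotheses from the characterization.

Section 2 fixes the notation. Section 3 contains the truncation argument and the proof of [7, Theorem 4.1]. Section 4 proves the stronger form of [7, Theorem 4.3], and Sect. 5 concludes the paper.

## 2 Preliminaries

Throughout, $C\subseteq\mathbb R^p$ is a closed, convex, pointed cone with nonempty interior, and $e\in\operatorname{int}C$ is fixed. We write $y\le z$ when $z-y\in C$. Since $C$ is closed, such inequalities pass to the limit. A set $A\subseteq \mathbb R^p$ is *majorized* if $A\subseteq\alpha-C$ for some $\alpha\in\mathbb R^p$. Closed balls of radius $\varepsilon$ about the origin are written $B(0,\varepsilon)$ in $\mathbb R^m$ and $B[0,\varepsilon]$ in $\mathbb R^p$.

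Given $f:\mathbb R^m\to\mathbb R^p$ and a nonempty set $S\subseteq\mathbb R^m$, we study the problem

$$\text{(P)}\qquad \min_{x\in S} f(x).$$

The set $\operatorname{Min}f(S)$ of *minimal values* consists of those $y\in f(S)$ for which $x\in S$ and $f(x)\le y$ imply $f(x)=y$. The *efficient set* is

$$\operatorname{Eff}(f,S):=\{x\in S: f(x)\in\operatorname{Min}f(S)\}.$$

As in [7], it is assumed to be nonempty. The *sublevel sets* of $f$ are $f^\alpha:=\{x\in\mathbb R^m:f(x)\le\alpha\}$, $\alpha\in\mathbb R^p$. By the definition of minimality,

$$S\cap f^y\subseteq\operatorname{Eff}(f,S)\quad\text{for every }y\in\operatorname{Min}f(S).\tag{1}$$

**Definition 2.1** [7] A sequence $\{x_n\}$ in $\mathbb R^m$ is *LP minimizing* if, for some positive numbers $\varepsilon_n\to0$,

$$x_n\in S+B(0,\varepsilon_n)\quad\text{and}\quad f(x_n)\in\operatorname{Min}f(S)+B[0,\varepsilon_n].$$

Problem (P) is *LP well-posed* if each such sequence has a subsequence converging to a point of $\operatorname{Eff}(f,S)$.

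**Definition 2.2** [7,9] The function $f$ is

(i) *quasi $C$-convex* if every sublevel set $f^\alpha$ is convex;

(ii) *$C$-lower semicontinuous* if, for all $x\in\mathbb R^m$ and $\eta>0$, there is a neighbourhood $U$ of $x$ with $f(U)\subseteq f(x)+\operatorname{int}B[0,\eta]+C$.

Continuous functions satisfy (ii). Suppose that (ii) holds, $x_n\to x$ and $\delta>0$. Choosing $\eta$ with $\delta e+B[0,\eta]\subseteq C$, we obtain

$$f(x)-\delta e\le f(x_n)\quad\text{for all large }n.\tag{2}$$

If also $x_n\in f^\alpha$ for all $n$, then (2) gives $f(x)\le\alpha$ as $\delta\downarrow0$. Thus the sublevel sets of a $C$-lower semicontinuous function are closed.

## 3 Sufficient conditions for LP well-posedness

We begin with the truncation argument, from which both results of [7] will follow.

**Theorem 3.1** Assume that

(i) $S$ is closed and convex;

(ii) $\operatorname{Min}f(S)$ is compact;

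(iii) $S\cap f^y$ is bounded for each $y\in\operatorname{Min}f(S)$;

(iv) $f$ is $C$-lower semicontinuous and quasi $C$-convex.

Then (P) is LP well-posed.

*Proof* Take an LP minimizing sequence $\{x_n\}$, with tolerances $\varepsilon_n$. By (ii), after passing to a subsequence, $f(x_n)\to y\in\operatorname{Min}f(S)$. Choose $a\in S$ with $f(a)=y$. By (iii), there is $r>0$ such that $\|x-a\|<r$ for all $x\in S\cap f^y$. Put

$$u_n:=a+\frac{r}{\max\{r,\|x_n-a\|\}}\,(x_n-a).$$

Then $u_n$ lies on the segment $[a,x_n]$, $\|u_n-a\|\le r$, and $u_n=x_n$ whenever $\|u_n-a\|<r$. Along a further subsequence, $u_n\to u$.

The convex set $S+B(0,\varepsilon_n)$ contains $a$ and $x_n$, and therefore $u_n$. Since $S$ is closed, $u\in S$.

Let $\delta>0$. As $y+\delta e-f(x_n)\to\delta e\in\operatorname{int}C$, the closed convex set $f^{y+\delta e}$ contains $x_n$ for all large $n$. It also contains $a$, hence $u_n$ for all large $n$, and hence $u$. Letting $\delta\downarrow0$ gives $f(u)\le y$.

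Thus $u\in S\cap f^y$. By (1), $u$ is efficient. By the choice of $r$, we have $\|u-a\|<r$, so $x_n=u_n$ for all large $n$, and $x_n\to u$. □

The next statement is the main theorem of Lalitha and Chatterjee, with its hypotheses unchanged.

**Theorem 3.2** [7, Theorem 4.1] Assume that

(i) $S$ is closed and convex;

(ii) $\operatorname{Min}f(S)$ is closed and majorized;

(iii) $S\cap f^\alpha$ is bounded for each $\alpha\in\mathbb R^p$;

(iv) $f$ is $C$-lower semicontinuous and quasi $C$-convex.

Then (P) is LP well-posed.

*Proof* By Theorem 3.1, it suffices to show that $\operatorname{Min}f(S)$ is bounded. Let $\alpha$ majorize it, and suppose that $\|f(z_n)\|\to\infty$ for some efficient points $z_n$. These points lie in the bounded set $S\cap f^\alpha$, so we may assume that $z_n\to z$ and that $f(z_n)/\|f(z_n)\|$ converges to a unit vector $d$. By (2),

$$f(z)-e\le f(z_n)\le\alpha\quad\text{for all large }n.$$

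Dividing by $\|f(z_n)\|$ and taking limits gives $0\le d\le0$. This is impossible because $C$ is pointed. □

**Remark 3.1** Quasi $C$-convexity is applied on segments $[a,x_n]$ that may leave $S$, as it is in the proof of [7, Lemma 4.1]. It would suffice to assume it on $S+B(0,\rho)$ for some $\rho>0$, since this set contains the segments for large $n$. The following example shows that assuming it only on $S$ is not enough.

**Example 3.1** Let $C=\mathbb R_+$, $S=\mathbb R\times\{0\}$ and $f(s,t)=s^2(1-st)^2$. The function $f$ is continuous, and its restriction $f(s,0)=s^2$ to $S$ is convex with bounded sublevel sets. Also, $\operatorname{Min}f(S)=\{0\}$. However, $x_n=(n,1/n)$ is an LP minimizing sequence with no convergent subsequence.

## 4 LP well-posedness and compactness of the efficient set

In [7, Theorem 4.3], the equivalence below is proved under two further assumptions: that $\operatorname{Min}f(S)$ is majorized, and that every set $S\cap f^\alpha$ is bounded. Neither is needed.

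**Theorem 4.1** Assume that

(i) $S$ is closed and convex;

(ii) $f$ is continuous and quasi $C$-convex.

Then (P) is LP well-posed if and only if $\operatorname{Eff}(f,S)$ is compact.

*Proof* Every sequence in $\operatorname{Eff}(f,S)$ is LP minimizing. Hence LP well-posedness makes this set sequentially compact.

Conversely, let $\operatorname{Eff}(f,S)$ be compact. Its continuous image $\operatorname{Min}f(S)$ is then compact, and (1) shows that $S\cap f^y$ is bounded for each $y\in\operatorname{Min}f(S)$. Theorem 3.1 applies. □

**Remark 4.1** The first implication uses neither (i) nor (ii). Hence Theorem 4.1 and its proof also cover Corollary 4.1, Lemma 4.2 and Theorem 4.2 of [7].

The next example shows that Theorem 4.1 applies to problems outside the scope of [7, Theorem 4.3].

**Example 4.1** Let $C=\mathbb R^2_+$, $S=\mathbb R$ and $f(x)=(\min\{|x|,1\},0)$. Then $f$ is continuous and quasi $C$-convex, and $\operatorname{Eff}(f,S)=\{0\}$. So (P) is LP well-posed, although $S\cap f^{(1,0)}=\mathbb R$ is unbounded.

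On the other hand, continuity in Theorem 4.1 cannot be replaced by $C$-lower semicontinuity.

**Example 4.2** Let $C=\mathbb R^2_+$, $S=[-1,1]$ and

$$f(x)=\begin{cases}(0,0),&x<0,\\(0,-1),&x=0,\\(-x,x),&x>0.\end{cases}$$

Both components are lower semicontinuous and quasiconvex on $\mathbb R$, so $f$ is $C$-lower semicontinuous and quasi $C$-convex. The set $\operatorname{Eff}(f,S)=[0,1]$ is compact. Since $f(-1)=(0,0)$ lies in the closure of $\operatorname{Min}f(S)$, the constant sequence $x_n=-1$ is LP minimizing. Its limit is not efficient, so (P) is not LP well-posed.

## 5 Conclusions

We have proved the well-posedness theorem of [7] under its original hypotheses by truncating a minimizing sequence about an efficient point that attains its limiting value. Once the set of minimal values is known to be compact, the argument needs boundedness of feasible sublevel sets only at minimal values, where they consist of efficient points. For a continuous quasi $C$-convex function and a closed convex feasible set, compactness of the nonempty efficient set therefore characterizes LP well-posedness on its own. Finite dimensionality enters through compactness of closed balls, so an infinite dimensional version of the argument would require a substitute for this property.
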